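# Sampling All Graphlets of Bounded-degree Two-layer Networks: Nearly Tight Bounds for Every Walkable Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Xue, Chen and Xu sample graphlets in a network whose blue layer can be walked and whose red layer shows only the friend lists of visited nodes. Their estimators cover 14 of the 16 three-node types. We ask how many steps are needed to estimate the concentrations of *all* $k$-node types to a small additive error, and we answer separately for every connected blue layer. We assume that $k$ and the degrees are bounded and that the layers are matched one-to-one. The red layer and the matching are worst-case.

Up to logarithmic factors and a constant-factor change in the fixed accuracy, the answer is an explicit function of the sizes of blue balls. The lower bound holds for all adaptive samplers, even those with a map of the blue layer. The matching sampler uses such a map. If balls grow like $r^d$ with $d\ne\frac{k-1}{k-2}$, the cost on $n$ nodes is $\Theta(n^{1/d}+n^{(k-2)/(k-1)})$. For $k=3$ on the planar grid, which is a critical case, it is $\Theta(\sqrt{n\log n})$. A family of trees shows that for $k=3$ the power of the logarithm in our general upper bound cannot be lowered.

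## I. Introduction

A person often belongs to several networks with different access rules. Jiao, Xue, Chen and Xu [1] model this with two layers. A sampler walks on the blue layer, and at each stop it may look one hop into the red layer. They estimate the concentrations of the fourteen three-node graphlets that contain a blue edge. For bounded degree, fixed accuracy and a type of constant concentration, their bound is a mixing time multiplied by a logarithm. Their experiments suggest that accuracy depends on how rare a type is, and not on the kind of graph or on how the layers are joined.

The all-red path and the all-red triangle are left out of these estimators. This paper determines what it costs to include them, and to extend the task to $k$ nodes. The picture changes: even types of constant concentration need polynomially many steps, and the exponent depends on the geometry of the blue layer.

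**Challenges.** A red triangle is recognized only after two of its nodes have been visited, and these may lie anywhere in the blue layer. With independent node samples this is a birthday problem. A walker, however, must visit a connected set. Nearby nodes are cheap to reach, but the red layer may send all their friends to one distant region, which makes them redundant. A good sampler must balance travel against redundancy at every scale. A lower bound must find a bad red layer for a blue layer that we do not get to choose.

### A. Related work

**Independent Node Sampling.** The closest statistical result is by Klusowski and Wu [2], who count motifs from the friend lists of independently sampled nodes. For bounded degree and linearly many copies, their rate is $n^{(k-2)/(k-1)}$ samples. They prove it optimal for cliques and for motifs with at most four nodes. That exponent is theirs. Our subject is the further cost of having to walk.

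**Walks and Crawlers.** Ben-Hamou, Oliveira and Peres [3] estimate graph size from intersections of random walks, with matching lower bounds for random-walk algorithms. Chierichetti and Haddadan [4] prove lower bounds for adaptive crawlers. In both papers the lower bounds hold on specially constructed graphs, whereas ours hold on every blue layer. Collision search with knowledge of the unlabeled input is studied in [5], [6], in query models without travel costs.

**Borrowed Techniques.** We use inverse-probability weights [7], space-filling orders for short tours [8], ball growing [9] and exchangeable pairs [10]. Tree percolation as a tool for intersection problems comes from Lyons [11] and Peres [12]. On the grid, our upper bound is a discrete form of Córdoba's calculation for lines [13], and one step of the lower bound is in the spirit of Jones's traveling salesman theorem [14]. All the statements we need are proved below.

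### B. Our Contributions

**Bounds for Every Blue Layer.** We define a growth index $\Gamma_k(\eta)$ from the sizes of blue balls, ignoring the worst $\eta n$ nodes. For fixed small $\epsilon$ and large $n$, the optimal number of steps $Q_k(\epsilon)$ satisfies
$$\frac{\Gamma_k(C\epsilon)}{\log n}\ \lesssim\ Q_k(\epsilon)\ \lesssim\ \Gamma_k(c\epsilon)\,(\log n)^{k/(k-1)}$$
on every connected blue layer of bounded degree (Theorems 1 and 2). The upper bound uses a map of the blue layer.

**More Red Hops.** Two variants in [1] take a second red hop. For any fixed number $h$ of hops, the lower bound in terms of $\Gamma_3$ returns for graphlets on $2h+1$ nodes (Theorem 3).

**Sharp Orders.** For $k=3$ and fixed small $\epsilon$, Theorems 4–6 give the following costs.

| Blue layer | Order of $\Gamma_3$ | Optimal number of steps |
|---|---|---|
| balls of size $\Theta(r^d)$, $d<2$ | $n^{1/d}$ | $\Theta(n^{1/d})$ |
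| balls of size $\Theta(r^d)$, $d>2$ | $\sqrt n$ | $\Theta(\sqrt n)$ |
| planar square grid | $\sqrt n$ | $\Theta(\sqrt{n\log n})$ |
| the trees of Theorem 6 | $\sqrt n$ | $\sqrt n\,(\log n)^{3/2-o(1)}$ |

The last three rows show that any description in terms of $\Gamma_3$ must leave a logarithmic gap.

Section II fixes the model. Section III gives the sampler and Section IV the lower bounds. Section V treats specific blue layers, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Network Model

The blue layer is a connected graph with node set $V$, $|V|=n$, and a seed $o\in V$. Distances are blue distances, and $B(v,r)$ is the set of nodes within distance $r$ of $v$. The red layer is a graph on $n$ identifiers, and it need not be connected. The inter-layer edges form a bijection between $V$ and the identifiers. Both layers have maximum degree at most $\Delta$.

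We fix $k\ge3$ and $\Delta\ge k-1$, assume $n\ge k$, and put
$$\nu=k-1,\qquad \theta=1-1/\nu .$$
Positive constants $c,C$ depend only on $k$ and $\Delta$ unless stated otherwise. Logarithms are binary.

### B. Two-layer Graphlets

Identify each blue node with its red counterpart. A graphlet is a set of $k$ nodes that is connected in the union of the layers. Its type is the isomorphism class of the induced subgraph, with each pair marked blue, red, both or neither. A type is *all-red* if it has no blue edge.

Let $C_H$ be the number of graphlets of type $H$. Its concentration is $d_H=C_H/\sum_{H'}C_{H'}$. Every node lies in at least one graphlet and in at most $F=F(k,\Delta)$ graphlets, so
$$n/k\le \sum_H C_H\le Fn. \tag{1}$$

### C. Two-layer Graphlet Sampling

The first step of a sampler visits $o$. Each later step visits a blue neighbor of the current node. A visit to $v$ reveals the identifiers of $v$, of its red neighbors and of its blue neighbors.

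The sampler may be randomized and adaptive. It also has a *map*: it knows the blue graph and its own position. It does not know the inter-layer bijection, so the identifier of a red friend does not say where that friend is.

Let $Q_k(\epsilon)$ be the least $t$ for which some sampler with at most $t$ steps has the following guarantee on the given blue layer. For every red layer and every bijection, with probability at least $2/3$, it estimates all $d_H$ within additive error $\epsilon$.

### D. Growth Index

Put $g(o)=0$, and for $v\ne o$ put
$$g(v)=\max_{r\in\{1,\dots,\mathrm{dist}(o,v)\}}\ r\left(\frac{n}{|B(v,r)|}\right)^{\theta}. \tag{2}$$
To interpret this, suppose the layer splits into $N=n/|B(v,r)|$ regions of radius $r$. A birthday search for $\nu$ related regions must enter about $N^\theta$ of them, and each entry costs about $r$ steps.

For $0<\eta\le1/2$ we define two quantiles.

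- $\Gamma_k(\eta)$ is the least $G$ such that at most $\eta n$ nodes have $g(v)>G$.
- $R(\eta)$ is the least $R$ such that at most $\eta n$ nodes have $\mathrm{dist}(o,v)>R$.

More than $\eta n$ nodes have $g(v)\ge\Gamma_k(\eta)$, and more than $\eta n$ nodes have $\mathrm{dist}(o,v)\ge R(\eta)$.

## III. Design of Sampling Algorithms

We first reduce estimation to the design of one random tour. We then construct such a tour on an arbitrary blue layer.

### A. Estimator

Let $o\in X\subseteq V$. A *weighted tour of $X$* is a random closed blue walk from $o$ together with random weights $w(v)\ge0$. The weights vanish outside $X$ and outside the walk, and $\mathbb E\,w(v)=1$ for $v\in X$. With $W(u,v)=\mathbb E[w(u)w(v)]$, the *energy* of the tour is
$$\mathcal E=\frac1{n^2}\sum_{u,v\in X}\big(W(u,v)^\nu-1\big)_+ .$$

Run $\nu$ independent copies of the tour, with weights $w_1,\dots,w_\nu$. Write each graphlet as $x=(x_1,\dots,x_k)$ in increasing order of identifiers, and set
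$$\hat C_H=\sum_{x\text{ of type }H}\ \prod_{a=1}^{\nu}w_a(x_a),\qquad \hat d_H=\frac{\hat C_H}{\sum_{H'}\hat C_{H'}}. \tag{3}$$
The sampler can evaluate (3). A term is nonzero only if $x_1,\dots,x_\nu$ were all visited. Their lists then contain $x_k$ and determine every pair of the graphlet.

**Lemma 1.** *There is $c_0\in(0,1/2]$ such that the following holds for $0<\epsilon<1$. If $|V\setminus X|\le c_0\epsilon n$ and a weighted tour of $X$ has energy at most $c_0\epsilon^2$ and expected length $T$, then $Q_k(\epsilon)\le C(T+1)$.*

*Proof.* The estimator $\hat C_H$ is unbiased for the number of type-$H$ graphlets with $x_1,\dots,x_\nu\in X$. This number differs from $C_H$ by at most $F|V\setminus X|$. Summing over pairs of such graphlets and using the AM–GM inequality,
$$\operatorname{Var}\hat C_H=\sum_{x,y}\Big(\prod_a W(x_a,y_a)-1\Big)\le\frac1\nu\sum_a\sum_{x,y}\big(W(x_a,y_a)^\nu-1\big)_+\le F^2n^2\mathcal E .$$
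There are boundedly many types. For small $c_0$, Chebyshev's inequality and (1) therefore give $|\hat d_H-d_H|\le\epsilon$ for all $H$ with probability at least $5/6$. Aborting when the total length exceeds $6\nu T$ loses probability at most $1/6$. ∎

### B. Percolation Tour

**Ordering the Nodes.** Assume $|X|\ge2$. For $i\ge0$, let $Y_i$ be a maximal subset of $X$ that contains $o$ and has pairwise distances at least $2^i$. Put $N_i=|Y_i|-1$. Then $Y_0=X$, and $Y_i=\{o\}$ for large $i$.

Give each point of $Y_i$ a parent in $Y_{i+1}$ at distance less than $2^{i+1}$, with $o$ as the parent of $o$. This defines a tree whose level $i$ is $Y_i$. List $X=Y_0$ in depth-first order, starting with $o$.

**Choosing the Probabilities.** Let $D=\lceil\log|X|\rceil$. For $0\le j\le D$, cut the list into consecutive *depth-$j$ intervals* of $2^{D-j}$ nodes, the last possibly shorter. These intervals form a binary tree. For a parameter $\beta>0$, define
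$$L_j=\sum_{i\ge0}2^i\min\{2^j,N_i\},\qquad q_j=\min\big\{1,\ \beta\,(2^jL_j)^{-1/k}\big\}.$$
The sequence $q_j$ is non-increasing.

> **Algorithm 1: Percolation Tour**
>
> 1. Retain the depth-$0$ interval with probability $q_0$.
> 2. For $j=0,\dots,D-1$, retain each child of a retained depth-$j$ interval independently with probability $q_{j+1}/q_j$.
> 3. Join the first node of each retained interval of positive depth to the first node of its parent by a shortest blue path.
> 4. Starting from $o$, traverse each of these paths once in each direction.
> 5. Set $w(v)=1/q_D$ if $\{v\}$ is a retained depth-$D$ interval, and $w(v)=0$ otherwise.

### C. Error Bound

**Theorem 1.** *Let $0<\epsilon<1$. For every blue layer and every $X\ni o$ with $|V\setminus X|\le c_0\epsilon n$,*
$$Q_k(\epsilon)\le C\epsilon^{-2/\nu}\Big(\sum_{i\ge0}\big(2^iN_i^{\theta}\big)^{\nu/k}\Big)^{k/\nu}. \tag{4}$$
*In particular,*
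$$Q_k(\epsilon)\le C\epsilon^{-2/\nu}\,\Gamma_k(c_0\epsilon)\,(\log n)^{k/\nu}. \tag{5}$$

The proof is in Appendix A. The route depends only on the map and on random coins. By the next section, adapting the route to what is observed helps little in the worst case.

## IV. Lower Bounds on the Sampling Budget

**Theorem 2.** *There are $c,C$ such that, for every blue layer and $1/n\le\epsilon\le1/(2C)$,*
$$Q_k(\epsilon)\ \ge\ c\,\max\Big\{\frac{\epsilon^{\theta}\,\Gamma_k(C\epsilon)}{\log n},\ \ n^{\theta},\ \ R(C\epsilon)\Big\}.$$
*This holds even if only one prescribed all-red type is to be estimated and repeated visits are free.*

For example, take a cubic graph of logarithmic diameter and subdivide each edge into a path of length $\ell$, as in the hard instances of [3]. Balls of radius $r<\ell/2$ have at most $3r+1$ nodes. With $\ell\approx n^{1/5}$ this gives $\Gamma_3=\Omega(\sqrt{n\ell})$. So $\Omega(n^{3/5}/\log n)$ steps are needed for $k=3$, which is polynomially more than both the diameter and $\sqrt n$.

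An *$h$-hop sampler* also sees, on visiting $v$, the red lists of all identifiers within red distance $h-1$ of $v$.

**Theorem 3.** *Fix $h\ge2$ and $\Delta\ge2$. There are $c,C$, depending on $h$ and $\Delta$, with the following property. On every blue layer and for $1/n\le\epsilon\le1/(2C)$, an $h$-hop sampler needs $c\sqrt\epsilon\,\Gamma_3(C\epsilon)/\log n$ steps in the worst case to estimate, within $\epsilon$ and with probability $2/3$, the concentration of the all-red $(2h+1)$-cycle among $(2h+1)$-node graphlets.*

### A. A Collision Game

Let $\kappa>\nu\ge2$ be constants. A *placement* is a random partition of a fixed set of $\kappa M$ blue nodes into ordered $\kappa$-tuples, labeled $1,\dots,M$, with no blue edge inside a tuple.

A *prober* adaptively grows a connected set of blue nodes from $o$, one node at a time. For each node it learns the label of its tuple and its index in that tuple, if it belongs to one. A *collision* occurs when the set contains $\nu$ nodes of one tuple. A placement is *$t$-safe* if every randomized prober using at most $t$ nodes has collision probability at most $1/4$.

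**Lemma 2.** *There is a constant $C_1$ such that a $t$-safe placement with $M\ge C_1\max\{1,\epsilon n\}$ forces more than $t/(\Delta+1)$ distinct visits in each of two cases:*

*(a) $\kappa=k$ and $\nu=k-1$, for estimating any prescribed all-red $k$-node type $H$;*

*(b) $\kappa=4h+2$ and $\nu=2$, for the task of Theorem 3.*

*Proof.* Use the pair (label, index) as the identifier of a placed node. The other nodes get fixed identifiers and no red edges. All red edges lie inside tuples and are drawn independently for different tuples. A visit can be simulated by probing the node and its blue neighbors. So a sampler with at most $t/(\Delta+1)$ distinct visits uses at most $t$ probes.

(a) Under the first hypothesis, each tuple carries a uniformly random graph whose number of edges has the same parity as that of $H$. Under the second hypothesis, the parity is the opposite.

While at most $k-2$ nodes of a tuple have been probed, one of its pairs remains unseen. Under both hypotheses the seen pairs are then independent fair coins, which a prober can toss itself. Hence the two runs can be coupled to agree until the first collision, and their outputs are within total variation distance $1/4$.

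A copy of $H$ must be a whole tuple. Under the second hypothesis we therefore have $d_H=0$, and a correct sampler outputs more than $\epsilon$ with probability at most $1/3$. Under the first, each tuple has type $H$ with probability at least $p_0=2^{1-\binom k2}$. For large $C_1$, Chebyshev's inequality and (1) give $d_H\ge p_0M/(2Fn)>2\epsilon$ with probability at least $0.9$. A correct sampler then outputs more than $\epsilon$ with probability at least $0.6$. This is impossible, since $0.6-1/3>1/4$.

(b) Under the first hypothesis, each tuple carries a uniformly random pair of disjoint $(2h+1)$-cycles. Under the second, it carries a uniformly random $(4h+2)$-cycle. In both cases the view from one node is a uniformly random path on $2h+1$ distinct indices, centered at that node. So the runs again agree until the first collision. The number of all-red $(2h+1)$-cycles is $2M$ or $0$, and we conclude as in (a). ∎

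### B. Safe Placements on Every Blue Layer

**Lemma 3.** *Fix $\kappa>\nu\ge2$ and $\Delta$, and let $\theta=1-1/\nu$. There are $c_2,C_2$ such that the following holds for every blue layer and $C_2/n\le\eta\le1/2$. For each of*
$$t=R(\eta),\qquad t=c_2n^\theta,\qquad t=c_2\,\eta^\theta\,\Gamma_{\nu+1}(\eta)/\log n,$$
*there is a $t$-safe placement with $M\ge c_2\eta n$.*

The proof is in Appendix B. It extracts well-separated blocks from the slowly growing part of the blue layer and then groups whole blocks at random.

*Proof of Theorems 2 and 3.* Take $\eta=C\epsilon$ with $C\ge\max\{C_2,C_1/c_2\}$. Since $\epsilon n\ge1$, Lemma 3 applies and gives $M\ge C_1\epsilon n$. Now apply the corresponding part of Lemma 2. ∎

## V. Evaluation on Specific Blue Layers

This section answers three questions.

- Q1: When do the logarithmic factors disappear?
- Q2: What is the exact order on the planar grid?
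- Q3: Can the logarithmic factor in (5) be reduced?

Throughout, $\epsilon$ is fixed and smaller than a constant depending on $k$ and $\Delta$, and $n\to\infty$. Implied constants may depend on $\epsilon$.

### A. A Critical Dimension

**Theorem 4.** *Suppose $a\,r^d\le|B(v,r)|\le a'r^d$ for all $v$ and all integers $r$ from $1$ to the diameter, where $a,a',d$ are positive constants. If $d\ne\frac{k-1}{k-2}$, then $Q_k(\epsilon)=\Theta(n^{1/d}+n^\theta)$.*

*Proof.* The diameter and $R(1/2)$ are both $\Theta(n^{1/d})$, so Theorem 2 gives the lower bound.

For the upper bound take $X=V$. Packing disjoint balls gives $N_i=O(n2^{-id})$, and $N_i=0$ once $2^i$ exceeds the diameter. Thus $2^iN_i^\theta=O(n^\theta2^{i(1-d\theta)})$, and the sum in (4) is bounded by a geometric series. If $d\theta>1$, the first term dominates and gives $O(n^\theta)$. If $d\theta<1$, the last term dominates and gives $O(n^{1/d})$. ∎

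### B. The Critical Case

**Theorem 5.** *Let $\Delta\ge4$. On the $\sqrt n\times\sqrt n$ grid, with any seed, $Q_3(\epsilon)=\Theta(\sqrt{n\log n})$.*

**Theorem 6.** *Let $\Delta\ge5$. There is an infinite family of trees with $\Gamma_3(\eta)=\Theta(\sqrt n)$ for every fixed $\eta$, on which*
$$Q_3(\epsilon)=\Omega\Big(\sqrt n\,\Big(\frac{\log n}{\log\log n}\Big)^{3/2}\Big).$$
*Hence for $k=3$ the exponent $3/2$ in (5) cannot be lowered.*

These lower bounds need an interconnection that follows the blue geometry at all scales at once. We obtain it from random tree automorphisms.

Consider the complete $K$-ary tree of depth $D$ and a set $S$ of leaves. A vertex *meets* $S$ if its subtree contains a leaf of $S$. It is *crowded* for $S$ if more than $K/4$ of its children meet $S$.

**Lemma 4.** *Let $S,S'$ be sets of leaves. Suppose that, for each of them, at most $s_j$ vertices of depth $j$ meet it and at most $c_j$ are crowded for it. Let $\Lambda>0$ and a nonempty set $\mathcal J\subseteq\{0,\dots,D-1\}$ satisfy*
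$$s_{j+1}^2\le\Lambda K^{j+1}\quad(j\in\mathcal J),\qquad 2\sum_{j\in\mathcal J}c_js_jK^{-j}\le\Lambda .$$
*Then a uniformly random automorphism $\varphi$ of the rooted tree satisfies*
$$\Pr\big[\varphi(S)\cap S'\ne\emptyset\big]\le 55\Lambda/|\mathcal J| .$$

The lemma gains a factor of order $|\mathcal J|$ over the union bound, as in the survival probability of a critical branching process. Unlike for independent percolation [11], a condition on crowding is needed. If $S$ branches fully at even depths and not at all at odd depths, and $S'$ does the opposite, then $\varphi(S)$ always intersects $S'$.

Lemma 4 is proved in Appendix C, and Theorems 5 and 6 in Appendix D.

## VI. Conclusion

Under the one-hop restriction of [1], extending the estimators to all graphlet types has a polynomial price. For bounded degrees and additive error, the growth of blue balls determines this price up to logarithmic factors and a constant-factor change in accuracy. The order is exact for uniform polynomial growth away from the critical dimension, and for the planar grid.

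Our upper bounds use a map of the blue layer, and we do not determine the further cost of not having one. A constant-factor formula valid for every blue layer also remains open.

## Appendix

### A: Error Bound

We prove Theorem 1. Note that $|X|\ge n/2>1$.

**Diameters of intervals.** A *level-$i$ cell* is the set of descendants in $Y_0$ of one point of $Y_i$. Each cell is consecutive in the list. It lies within distance $2+4+\dots+2^i<2^{i+1}$ of its point, so its diameter is less than $2^{i+2}$. The list has at most $N_i$ boundaries between level-$i$ cells.

Let $I$ be an interval with at least two nodes, and let $i\ge1$ be least such that $I$ lies in one level-$i$ cell. Then $\operatorname{diam}I<8\cdot2^{i-1}$, and $I$ contains a level-$(i-1)$ boundary. For each $l$, at most $\min\{2^j,N_l\}$ depth-$j$ intervals contain a level-$l$ boundary. Therefore
$$\sum_{I\text{ of depth }j}\operatorname{diam}I\le8L_j. \tag{6}$$

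**Length.** Put $\Psi=\sum_{j=0}^D2^{-j/k}L_j^{\nu/k}$. A depth-$j$ interval is retained with probability $q_j$, so $\mathbb E\,w(v)=1$ on $X$. Only the second child of an interval needs a path, and this path is no longer than the diameter of the parent. By (6), the expected length is at most
$$16\sum_{j<D}q_{j+1}L_j\le16\sum_jq_jL_j\le16\beta\Psi .$$

**Energy.** If the deepest interval containing both $u$ and $v$ has depth $j$, then $W(u,v)=1/q_j$. There are at most $n2^{D-j}\le2n^22^{-j}$ such ordered pairs. Hence
$$\mathcal E\le2\sum_{j:\,q_j<1}2^{-j}q_j^{-\nu}\le2\beta^{-\nu}\Psi .$$
Choose $\beta=(2\Psi/(c_0\epsilon^2))^{1/\nu}$. Since $\Psi\ge1$, Lemma 1 gives $Q_k(\epsilon)\le C\epsilon^{-2/\nu}\Psi^{k/\nu}$.

The function $x^{\nu/k}$ is subadditive, so
$$\Psi\le\sum_i2^{i\nu/k}\sum_{j\ge0}2^{-j/k}\min\{2^j,N_i\}^{\nu/k}\le C\sum_i2^{i\nu/k}N_i^{(\nu-1)/k}.$$
The last step holds because the inner terms increase geometrically while $2^j\le N_i$ and decrease geometrically afterwards. As $\nu-1=\theta\nu$, this proves (4).

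**The growth index.** Let $\Gamma=\Gamma_k(c_0\epsilon)$ and $X=\{v:g(v)\le\Gamma\}$. For $i\ge2$ put $r=2^{i-2}$. The balls $B(y,r)$ with $y\in Y_i\setminus\{o\}$ are disjoint, and $r\le\mathrm{dist}(o,y)$. By (2), each has at least $n(r/\Gamma)^{1/\theta}$ nodes. Thus $2^iN_i^\theta\le4\Gamma$.

Taking $r=1$ in (2) for a node of $X\setminus\{o\}$ gives $\Gamma\ge(n/(\Delta+1))^\theta$. So $2^iN_i^\theta\le C\Gamma$ for $i=0,1$ as well. At most $1+\log n$ of the $N_i$ are nonzero, and (5) follows. ∎

### B: Safe Placements

We prove Lemma 3. Every set of $m$ blue nodes contains an independent set of size at least $m/(\Delta+1)$. We take $C_2$ large enough to absorb rounding to multiples of $\kappa$.

**Distant nodes.** Suppose at least $\eta n/2$ nodes are at distance at least $t$ from $o$. Group an independent subset of them into tuples. A prober with at most $t$ nodes reaches none of these, so the placement is $t$-safe. This settles $t=R(\eta)$.

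**Grouping blocks.** Suppose an independent set contains disjoint *blocks*, divided into classes indexed by $\rho$. Class $\rho$ consists of $n_\rho$ blocks of equal size, and $\kappa$ divides $n_\rho$. Suppose every connected set of at most $t$ nodes meets at most $s_\rho$ blocks of class $\rho$.

Independently for each class, assign its blocks by a uniformly random bijection to the slots $(\gamma,i)$, where $1\le\gamma\le n_\rho/\kappa$ and $1\le i\le\kappa$. The $z$-th node of the block in slot $(\gamma,i)$ receives label $(\rho,\gamma,z)$ and index $i$.

We may generate the bijection during the game. Order the slots of each class uniformly at random, and give each newly touched block the next slot of its class. A collision requires $\nu$ slots with the same $\gamma$ among the first $s_\rho$ slots of some class. Its probability is therefore at most
$$\sum_\rho\frac{n_\rho}{\kappa}\binom\kappa\nu\Big(\frac{s_\rho}{n_\rho}\Big)^\nu\le2^\kappa\sum_\rho\frac{s_\rho^\nu}{n_\rho^{\nu-1}}. \tag{7}$$
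One class of $\Omega(n)$ single-node blocks, with $s_\rho=t$, settles $t=c_2n^\theta$.

**Finding the blocks.** Let $\Gamma=\Gamma_{\nu+1}(\eta)$, and for a small constant $c$ put
$$J=\log n+3,\qquad t=c\,\eta^\theta\Gamma/J,\qquad f(r)=n(r/\Gamma)^{1/\theta}.$$
Since $1<1/\theta\le2$, we have $2f(r)\le f(2r)\le4f(r)$.

More than $\eta n$ nodes have $g(v)\ge\Gamma$. By the case of distant nodes, we may assume that at least $\eta n/2$ of them are at distance less than $t$ from $o$. Let $Z_0$ be an independent subset of these with $|Z_0|\ge\eta n/(2\Delta+2)$.

By (2), each $v\in Z_0$ has a radius $r<t$ with $|B(v,r)|\le f(r)$. Rounding $r$ down to a power of two gives $\rho\le t$ with $|B(v,\rho)|\le4f(\rho)$.

Start with $Z=Z_0$ and repeat the following until $Z$ is empty.

1. Pick $v\in Z$. Let $\rho$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $|Z\cap B(v,\rho)|\le4f(\rho)$. It exists, and it satisfies $\rho\le t$ and $f(\rho)\ge1/4$.
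2. By minimality, $|Z\cap B(v,\rho/2)|>4f(\rho/2)\ge f(\rho)$. Take $\lceil f(\rho)\rceil$ of these nodes as a block of class $\rho$.
3. Delete $B(v,\rho)$ from $Z$.

Each round keeps at least a quarter of the nodes it deletes, so the blocks cover at least $|Z_0|/4$ nodes. Since $1/4\le f(\rho)<n$, there are at most $J$ classes.

Two blocks of class $\rho$ are more than $\rho/2$ apart. A connected set of at most $t$ nodes is covered by a closed walk of length less than $2t$. Together with $\rho\le t$, this shows that it meets at most $s_\rho=4t/\rho$ blocks of class $\rho$.

**Bounding collisions.** Discard the classes that cover fewer than $m_0=|Z_0|/(8J)$ nodes. At least $|Z_0|/8$ covered nodes remain. As $\lceil f(\rho)\rceil\le4f(\rho)$, the number of blocks in each remaining class is at least
$$\frac{m_0}{4f(\rho)}=\Big(\frac T\rho\Big)^{1/\theta},\qquad\text{where }T=\Gamma\Big(\frac{m_0}{4n}\Big)^{\theta}\ge c'\,\Gamma\Big(\frac\eta J\Big)^\theta .$$
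Here $c'$ does not depend on $c$, and $t/T\le(c/c')J^{-1/\nu}$.

For small $c$, each class thus has at least $2\kappa$ blocks. Rounding down to a multiple of $\kappa$ loses at most half of them, so $n_\rho\ge\frac12(T/\rho)^{1/\theta}$. Since $(\nu-1)/\theta=\nu$, the bound (7) is at most
$$2^\kappa J(8t/T)^\nu\le2^\kappa(8c/c')^\nu\le1/4$$
for small $c$. The placement has at least $|Z_0|/(16\kappa)=\Omega(\eta n)$ tuples. ∎

### C: Random Tree Automorphisms

We first need a covariance bound for one permutation.

**Lemma 5.** *Let $\pi$ be a uniformly random permutation of $[K]$. Let $A,A'\subseteq[K]$ have size at most $K/4$, and let $P\subseteq A\times A'$. Put $U=|\pi(A)\cap A'|$, and call $a$ a hit if $(a,\pi(a))\in P$. Then*
$$\operatorname{Cov}\big(U,\mathbf 1\{\text{there is a hit}\}\big)\ge\tfrac12\Pr[\text{there is exactly one hit}].$$

*Proof.* Let $\chi$ be the indicator that there is a hit. Choose $a,b\in[K]$ independently and uniformly, and swap $\pi(a)$ with $\pi(b)$. Let $U',\chi'$ be the new values. Then
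$$U-U'=\big(\mathbf 1_A(a)-\mathbf 1_A(b)\big)\big(\mathbf 1_{A'}(\pi(a))-\mathbf 1_{A'}(\pi(b))\big). \tag{8}$$
Averaging over $a,b$ gives $\mathbb E[U-U'\mid\pi]=\frac2K(U-\mathbb EU)$. The two permutations are exchangeable, so $\mathbb E[(U-U')\chi\chi']=0$. Hence
$$\operatorname{Cov}(U,\chi)=\tfrac K2\,\mathbb E\big[(U-U')\chi(1-\chi')\big].$$
If $\chi=1$ and $\chi'=0$, then $a$ or $b$ is a hit of $\pi$, and (8) is nonnegative. So the integrand is never negative.

Suppose $\pi$ has exactly one hit $a_0$. At least $K/2$ indices $a_1$ satisfy $a_1\notin A$ and $\pi(a_1)\notin A'$. If $\{a,b\}=\{a_0,a_1\}$ for such an index, the integrand equals $1$. This has conditional probability at least $1/K$. ∎

**Proof of Lemma 4.** Write vertices as words over $[K]$. Generate $\varphi$ from independent uniform permutations $\pi_x$, one for each inner vertex $x$, by $\varphi(xa)=\varphi(x)\pi_x(a)$.

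Call a vertex *live* if its subtree contains a leaf $u\in S$ with $\varphi(u)\in S'$. Let $\mu_j$ be the expected number of live vertices of depth $j$. We must bound $\mu_0$, and we may assume it is positive. The sequence $\mu_j$ is non-decreasing. For $j\in\mathcal J$,
$$\mu_j\le\mu_{j+1}\le s_{j+1}^2K^{-j-1}\le\Lambda .$$

Split $\mathcal J$ into parts according to the integer $l\ge0$ with $(5/4)^l\le\mu_j/\mu_0<(5/4)^{l+1}$. Fix a nonempty part. Let $i$ be its least element, and let $I$ be the part without its largest element. Then $\mu_{j+1}\le\frac54\mu_i$ for all $j\in I$. We will show that $|I|\le10\Lambda/\mu_i$.

*A sum with small variance.* For a vertex $x$ of depth $j\in I$, let $U_x$ count its children $x'$ such that $x'$ meets $S$ and $\varphi(x')$ meets $S'$. Call $x$ *good* if $x$ is not crowded for $S$ and $\varphi(x)$ is not crowded for $S'$. Put
$$\xi_x=\mathbf 1\{x\text{ good}\}\,\big(U_x-\mathbb E[U_x\mid\varphi(x)]\big).$$
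Given all permutations except $\pi_x$, the variable $\xi_x$ has mean zero, and every other $\xi_y$ of no greater depth is determined. So the $\xi_x$ are orthogonal. Given $\varphi(x)$, the variable $U_x$ is hypergeometric, so $\mathbb E\xi_x^2\le\mathbb EU_x$. The sum of $\mathbb EU_x$ over depth $j$ is at most $s_{j+1}^2K^{-j-1}\le\Lambda$.

For $z$ of depth $i$, let $Z_z$ be the sum of $\xi_x$ over all $x$ in the subtree of $z$ with depth in $I$. Then
$$\sum_z\mathbb EZ_z^2\le|I|\Lambda. \tag{9}$$

*Its correlation with survival.* Let $x$ of depth $j\in I$ lie in the subtree of $z$. Let $E_x$ be the event that $x$ is good and $z$ has exactly one live descendant of depth $j+1$, which is a child of $x$. We claim that
$$\mathbb E\big[\xi_x\mathbf 1\{z\text{ live}\}\big]\ge\tfrac12\Pr[E_x]. \tag{10}$$
Condition on all permutations except $\pi_x$. Both sides vanish if $x$ is not good, or if $z$ has a live descendant of depth $j+1$ that is not a child of $x$. Otherwise $z$ is live exactly when $x$ has a live child. Then (10) is Lemma 5 with
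$$A=\{a:xa\text{ meets }S\},\qquad A'=\{b:\varphi(x)b\text{ meets }S'\},$$
and with $P$ the set of pairs $(a,b)$ such that $xa$ is live when $\pi_x(a)=b$.

Each live $z$ has at least one live descendant of depth $j+1$. So the expected number of $z$ with exactly one is at least $2\mu_i-\mu_{j+1}\ge\frac34\mu_i$. The expected number of live vertices of depth $j$ that are not good is at most $2c_js_jK^{-j}$. Summing (10), and then using Cauchy–Schwarz and (9), we get
$$\tfrac12\big(\tfrac34|I|\mu_i-\Lambda\big)\le\sum_z\mathbb E\big[Z_z\mathbf 1\{z\text{ live}\}\big]\le\sqrt{|I|\Lambda\mu_i}.$$
With $y=|I|\mu_i/\Lambda$, this reads $\frac38y-\frac12\le\sqrt y$, which forces $y\le10$.

Since $\mu_i\le\Lambda$, the part has at most $11\Lambda/\mu_i\le11(4/5)^l\Lambda/\mu_0$ elements. Summing over $l$ gives $|\mathcal J|\le55\Lambda/\mu_0$. ∎

### D: The Grid and the Trees

**A common placement.** Let $X_1,X_2,X_3$ be disjoint sets of blue nodes with no blue edge between different sets. Identify each with the $M=K^D$ leaves of the $K$-ary tree of depth $D$. Draw independent uniform automorphisms $\varphi_1,\varphi_2,\varphi_3$. For each leaf $z$ form the tuple $(\varphi_1(z),\varphi_2(z),\varphi_3(z))\in X_1\times X_2\times X_3$. Label the tuples in an independent uniformly random order. Here $\kappa=3$ and $\nu=2$.

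Let $t\le M$, which holds below for large $n$. The index of each placed node is known in advance. Before the first collision, each new label is uniform among the unused labels, whatever the automorphisms are. Feeding a prober such labels produces a connected set $S\ni o$ of at most $t$ nodes that is independent of the automorphisms. The real run can be coupled to this one until its first collision.

It therefore suffices to bound, for each fixed $S$, the probability that $S$ contains two nodes of a tuple. Each $\varphi_b\varphi_a^{-1}$ with $a\ne b$ is uniform. If the three sets $S\cap X_a$ satisfy the hypotheses of Lemma 4, this probability is at most
$$165\Lambda/|\mathcal J|. \tag{11}$$

**Lower bound in Theorem 5.** Let $m=\sqrt n$, $A=200$, $K=A^2$ and $D=\lfloor\log_A(m/4)\rfloor$. Let $X_1,X_2,X_3$ be disjoint, pairwise non-adjacent squares of side $A^D$, so that $M=\Omega(n)$. The depth-$j$ vertices of each tree are the aligned subsquares of side $r_j=A^{D-j}$.

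Let $S$ be connected with $|S|\le t=\lambda A^D$, where $\lambda\ge1$. Cover $S$ by a walk with at most $2t$ nodes, and cut the walk into pieces of at most $r_j$ nodes. Each piece meets at most four depth-$j$ squares of $X_a$. So we can take $s_j=12\lambda A^j$.

Fix $a$, and let $c_j^{(a)}$ be the number of crowded depth-$j$ squares of $X_a$. We claim that
$$\sum_{j<D}c_j^{(a)}r_j\le t. \tag{12}$$
To prove this, we shorten $S$. For $j=D-1,\dots,0$ in turn, replace the part of the current set inside each crowded depth-$j$ square by the boundary cycle of that square. The cycle has fewer than $4r_j$ nodes. The set stays connected, because every path into the square enters through this cycle. Just before stage $j$, the set meets the same depth-$(j+1)$ squares as $S$.

Consider a crowded square just before its replacement. The set meets more than $A^2/4-4A=9200$ children that do not touch the boundary of the square. More than $1000$ of these have the same coordinates modulo $3$. The $3\times3$ blocks of children centered at them are disjoint and lie inside the square. The connected set must run from the central child of each block to the outside of that block, so it has at least $r_{j+1}$ nodes in each block. Thus it has more than $1000\,r_{j+1}=5r_j$ nodes in the square. The replacement saves at least $r_j$ nodes, which proves (12).

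Take $c_j=\sum_ac_j^{(a)}$. By (12), $\sum_jc_jA^{-j}\le3\lambda$, and so $2\sum_jc_js_jK^{-j}\le72\lambda^2$. Lemma 4 therefore applies with $\Lambda=144\lambda^2$ and $\mathcal J=\{0,\dots,D-1\}$.

Choose $\lambda=\sqrt D/310$, which is at least $1$ for large $n$. Then (11) is at most $1/4$. The placement is $t$-safe with $t=\Theta(\sqrt{n\log n})$, and Lemma 2(a) gives the lower bound.

**Upper bound in Theorem 5.** Choose $\alpha\in[0,1]$ and $b\in\{0,\dots,m-1\}$ independently and uniformly. Define the random line
$$\ell=\{(x,\ (b+\lfloor\alpha x\rfloor)\bmod m):0\le x<m\}.$$
A closed walk from $o$ of length $O(m)$ covers $\ell$. For each node $u$, the event $u\in\ell$ has probability $1/m$ and is independent of $\alpha$.

Let $p(u,v)=\Pr[v\in\ell\mid u\in\ell]$. These numbers sum to $1$ over the nodes $v$ of each column. Suppose the columns of $u$ and $v$ differ by $\delta\ge1$. The increase of $\lfloor\alpha x\rfloor$ between these columns is an integer $e\in[0,\delta]$ with $|\alpha\delta-e|<1$. As $\delta<m$, the rows of $u$ and $v$ determine $e$. Thus $p(u,v)\le2/\delta$, and
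$$\sum_vp(u,v)=m,\qquad\sum_vp(u,v)^2\le1+\sum_{\delta=1}^{m-1}\frac4\delta=O(\log n).$$

Tour $N$ independent lines, and let $w(v)$ be $m/N$ times the number of lines through $v$. Then $\mathbb E\,w(v)=1$ and $W(u,v)\le1+m\,p(u,v)/N$. Consequently
$$\mathcal E\le 2/N+O(\log n)/N^2 .$$
Lemma 1 applies with $N=O(\epsilon^{-2}+\epsilon^{-1}\sqrt{\log n})$, and the tour has length $O(N\sqrt n)$. ∎

**Proof of Theorem 6.** For a large integer $b$, put $D=2^b$ and $K=4^b=D^2$. Take the complete $4$-ary tree of depth $bD+1$, rooted at $o$. Replace each edge between depths $i-1$ and $i$ by a path of length $2^{bD+1-i}$, and count its lower endpoint as part of that path. The paths of length $2^y$ then contain $4^{bD+1}2^{-y}$ nodes in total. Hence $n=\Theta(4^{bD})$ and $D=\Theta(\log n/\log\log n)$.

*The growth index.* Let $v$ lie on a path of length $2^y$, and let $1\le r\le\mathrm{dist}(o,v)$. If $r\le2^{y+2}$, we use $|B(v,r)|\ge r$. Otherwise let $z\ge y$ be largest with $2^{z+2}\le r$. The node $v$ lies in a subtree formed by a path of length $2^z$ and everything below it. This subtree has diameter less than $r$ and has $4^z\ge(r/8)^2$ leaves.

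In both cases $r/\sqrt{|B(v,r)|}\le8\cdot2^{y/2}$, so $g(v)\le8\cdot2^{y/2}\sqrt n$. By the count of nodes above, $\Gamma_3(\eta)=O(\sqrt{n/\eta})$. Taking $r=1$ in (2) gives $\Gamma_3(\eta)=\Omega(\sqrt n)$.

*The lower bound.* Let $X_1,X_2,X_3$ be the leaves of three of the four branches at $o$, so that $M=K^D=\Omega(n)$. The depth-$j$ vertices of the $K$-ary trees are the nodes of original depth $1+bj$.

Let $S\ni o$ be connected with $|S|\le t$. Let $s_j$ be the total number of depth-$j$ vertices, over the three trees, that have a leaf of $S$ in their subtree. The set $S$ contains the whole path above each such vertex, and this path has length $2^{bD}K^{-j/2}$. Therefore
$$\sum_{j=0}^Ds_jK^{-j/2}\le t\,2^{-bD}.$$

Write $t=\lambda D2^{bD}/4$. At most $D/4$ depths have $s_j>\lambda K^{j/2}$. Let $\mathcal J$ consist of those $j<D$ for which neither $j$ nor $j+1$ is such a depth. Then $|\mathcal J|\ge D/2$.

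We may take $c_j=4s_{j+1}/K$, which for $j\in\mathcal J$ is at most $4\lambda K^{j/2}/D$. So Lemma 4 applies with $\Lambda=8\lambda^2$. For $\lambda=\sqrt D/103$, the bound (11) is at most $1/4$. The placement is thus $t$-safe with $t=\Theta(\sqrt n\,D^{3/2})$, and Lemma 2(a) completes the proof. ∎
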